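# The price of indivisibility in multi-stage time minimization transportation with restricted flow and pooled requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a capacitated transportation problem in which the destination requirements are met by $K$ stages together. The stages have prescribed flows and share supplies, link capacities and link times. The objective is to minimize the sum of the stage times. We ask how much time can be lost because the commodity comes in indivisible units. The worst ratio of the integral to the fractional optimum is shown to be exactly
$$\rho_K=\max_{v\in\{1,\dots,K\}}\ v\Big/\Big(1+\sum_{i=1}^{v-1}\frac{v-i}{K-i}\Big).$$
It equals $1,\ 4/3,\ 3/2,\ 18/11$ for $K=2,3,4,5$ and is asymptotic to $\sqrt{K/2}$. A deterministic polynomial algorithm has approximation ratio $\rho_K$. For fixed $0<\alpha<1/2$, the ratio $K^\alpha$ is achieved in randomized polynomial time, and it is achievable in deterministic polynomial time if and only if bipartite Exact Matching is in P. The fractional problem is strongly NP-hard and has an efficient approximation scheme. The integral problem has a randomized polynomial-time approximation scheme when the number of distinct stage flows is fixed. Unless FPT = W[1], it has no efficient scheme, even for equal flows.

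**Mathematics Subject Classification.** 90C27, 90B06, 68W25.

**Keywords.** Time transportation problem, flow constraint, multi-stage, integrality gap, exact matching.

## 1. Introduction

In a transportation problem, a commodity is sent from sources with limited supplies to destinations with given requirements. When urgency matters more than cost, a plan is judged by the slowest link that it uses. This is the time minimization transportation problem (TMTP), studied by Hammer [8].

A limited fleet or workforce restricts the amount that can be moved at once, so the shipment may have to be made in stages. Sharma *et al.* [18] and Xie and Li [20] solved a capacitated two-stage TMTP. P. Kaur *et al.* [10] prescribed the flow of each stage, and S. Kaur *et al.* [11] corrected their algorithm. Zhou and Xie [21] prescribed the demand of each destination in each stage.

The present paper starts from two features of [11]. The first is its Remark 2.1, which uses unimodularity to drop the integrality conditions. The second is its Example 3. There the requirements add up to $330$ and the stage flows are $130$ and $200$. Stage-I therefore cannot meet the requirements, although the model of [11] demands that it should. The printed solution instead meets every requirement exactly *over the two stages together*. Such pooled requirements also describe the situation by which [11] motivates multi-stage problems. This suggests a question.

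> If the requirements are pooled over $K$ stages, may integrality still be dropped? If not, what does it cost, in transportation time and in computation?

The closest work is that of Paladugu and Khurana [15]. Their Proposition 3 treats the integral problem with pooled requirements. It is strongly polynomial for two stages or two link times. It is at least as hard as bipartite Exact Matching for each fixed $K\ge3$, and strongly NP-hard for unbounded $K$. Their classification lists no algorithm for these hard cases. To our knowledge, neither an approximation guarantee nor a bound on the loss from integrality has been given. Sums of bottlenecks over *prescribed* classes of links [6] are a different problem, since here the planner chooses the stage of each unit.

For $m$ sources and $n$ destinations we prove the following.

1. The worst ratio of the integral to the fractional optimum is exactly $\rho_K$. With $m$ and $n$ also fixed, it has order $\sqrt{\min\{K,m,n\}}$. For equal flows it lies between $2-2/K$ and $2$ (Theorems 4.2, 4.4 and 4.5).
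2. The ratio $\rho_K$ is achieved deterministically in polynomial time (Corollary 4.3). Any smaller power of $K$ with positive exponent is achieved with randomization, and can be achieved without it exactly when bipartite Exact Matching is in P (Theorems 4.7 and 6.1).
3. The integral problem has randomized algorithms of three further kinds: an exact polynomial one for fixed $K$, a quasi-polynomial approximation scheme in general, and a polynomial scheme for a fixed number of distinct stage flows (Theorems 4.7 and 4.8).
4. The fractional problem has an efficient approximation scheme, that is, one with running time $g(1/\varepsilon)$ times a fixed polynomial. The integral problem has none unless FPT = W[1] (Theorems 4.9 and 6.3).

Several tools are borrowed. Rounding sorted partial sums is in the spirit of Shmoys and Tardos [19]. Keeping only geometrically spaced ranks is familiar from ordered optimization [1]. Lemma 4.6 is a bipartite version of a result of Lassota and Ligthart [12], proved by the method of Eisenbrand and Weismantel [3], and the algorithm for fixed $K$ is a direct application of it. El Maalouly [4] related another objective based on ranks to Exact Matching.

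Section 2 formulates the problem and Section 3 gives a counter-example to integrality. Section 4 contains the bounds and algorithms, and Section 5 illustrates them. Section 6 proves the hardness results, and Section 7 concludes.

## 2. Mathematical formulation

We use the following notation.

- $a_i,\ b_j,\ u_{ij}\in\mathbb Z_{\ge0}$: supply of source $i$, total requirement of destination $j$, and capacity of link $(i,j)$.
- $t_{ij}\in\mathbb Q_{\ge0}$: time of link $(i,j)$, the same in every stage.
- $F_1,\dots,F_K\in\mathbb Z_{>0}$: the stage flows, with sum $F$.
- $\mu=\min\{m,n\}$.
- $\Lambda$: binary length of the input, in which the $K$ flows are listed one by one.

A *plan* is an element of the polytope
$$\mathcal P=\Big\{z\in\mathbb R^{m\times n}\ \Big|\ 0\le z\le u,\ \ \sum_j z_{ij}\le a_i,\ \ \sum_i z_{ij}\ge b_j,\ \ \sum_{i,j}z_{ij}=F\Big\},$$
which we assume to be non-empty. The problem is
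$$\min\ \sum_{s=1}^K\max\{t_{ij}\mid x^s_{ij}>0\}\quad\text{subject to}\quad x^s\ge0,\quad \sum_{i,j}x^s_{ij}=F_s,\quad \sum_s x^s\in\mathcal P. \tag{1}$$
Its optimal value is $\mathrm{OPT}_{\mathbb Z}$ if the $x^s$ must be integral, and $\mathrm{OPT}_{\mathbb R}$ otherwise. The order of the stages does not affect (1), so we assume $F_1\ge\dots\ge F_K$.

**Remark 2.1.** If $F=\sum_jb_j$, all requirements are met exactly, as in Example 3 of [11]. Our algorithms allow $F\ge\sum_jb_j$. All our lower bounds use $F=\sum_jb_j=\sum_ia_i$.

**Results used from the literature.** *Bipartite Exact Matching* (BEM) asks whether a bipartite graph with red and blue edges has a perfect matching with exactly $k$ red edges [16].

- **(R1)** The incidence matrix of the union of two laminar families is totally unimodular [17, Thm. 41.11].
- **(R2)** Vectors in $\mathbb R^h$ of norm at most $H$ and with sum zero can be ordered so that all partial sums have norm at most $hH$. This holds for every norm [7].
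- **(R3)** BEM has a randomized polynomial algorithm with one-sided error [14].

A preprint of Du [2] claims that BEM is in P, and we do not use this claim. Our randomized algorithms always return a feasible solution, and meet their guarantee with probability at least $2/3$.

## 3. Drawback of dropping integrality and motivation

Consider Table 1 with $K=3$ and $F_1=F_2=F_3=2$.

**Table 1.** Times, with capacities in brackets. A dash denotes capacity zero.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $a_i$ |
|---|---|---|---|---|---|
| $i=1$ | 1 (1) | 2 (2) | – | – | 2 |
| $i=2$ | – | 1 (1) | 2 (1) | – | 1 |
| $i=3$ | – | – | 1 (1) | 0 (2) | 2 |
| $i=4$ | 0 (1) | – | – | 1 (1) | 1 |
| $b_j$ | 1 | 2 | 1 | 2 | |

The plans are given by $z_{ii}=1-\lambda$, $z_{12}=z_{34}=1+\lambda$ and $z_{23}=z_{41}=\lambda$, where $0\le\lambda\le1$.

For $\lambda=0$ the six units have times $2,1,1,1,1,0$, and for $\lambda=1$ they have times $2,2,2,0,0,0$. In both cases the best split into three pairs takes time $4$. For $\lambda=1/2$, exactly two units travel at each of the times $2,1,0$, and the total time is $3$.

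Thus integrality cannot be dropped, even though $\mathcal P$ has integral vertices. The next section determines how large the loss can be.

## 4. Theoretical results and proposed algorithms

### 4.1. Strategy to split a plan into stages

Put $C_s=F_1+\dots+F_s$, with $C_0=0$ and $C_s=F$ for $s>K$. Put $D_s=F-C_{s-1}$. For a plan $z$ and $\tau\ge0$, define
$$N_z(\tau)=\sum_{t_{ij}>\tau}z_{ij},\qquad T_s(z)=\min\{\tau\ge0\mid N_z(\tau)\le C_{s-1}\}.$$
Thus $T_s(z)\le\tau$ exactly when at least $D_s$ units have time at most $\tau$. Also $T_s(z)=0$ for $s>K$.

Let $\psi$ be the piecewise linear function on $[0,F]$ with $\psi(C_s)=s$ for $0\le s\le K$. It is convex, because the flows are non-increasing. The function $\varphi=\lceil\psi\rceil$ gives the least number of stages that can carry a given amount.

The following sorting rule is similar to [15, Lemma 3].

**Lemma 4.1.** *The least total time of a split of the plan $z$ into stages is*
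$$c(z)=\sum_{s=1}^KT_s(z)=\int_0^\infty\varphi(N_z(\tau))\,d\tau. \tag{2}$$
*If $z$ is integral, an integral split attains it.*

*Proof.* In any split, the stages of time greater than $\tau$ carry all $N_z(\tau)$ units slower than $\tau$. There are therefore at least $\varphi(N_z(\tau))$ such stages. Integrating over $\tau$ gives the lower bound.

Now order the units from slowest to fastest and fill stages $1,2,\dots,K$ in turn. Stage $s$ has time greater than $\tau$ exactly when $N_z(\tau)>C_{s-1}$, that is, when $s\le\varphi(N_z(\tau))$. So its time is $T_s(z)$, and the bound is attained. □

### 4.2. Strategy to round a fractional plan

For real $V\in[1,K]$, let
$$\sigma_K(V)=1+\sum_{i=1}^{K-1}\frac{\max\{V-i,0\}}{K-i}.$$
The ratio $V/\sigma_K(V)$ is a quotient of affine functions between consecutive integers, so it is monotone there. Its maximum on $[1,K]$ is therefore $\rho_K$.

For integers $v<K$ we have
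$$1+\frac{v(v-1)}{2K}\le\sigma_K(v)\le1+\frac{v^2}{2(K-v)}.$$
The left inequality gives $\rho_K\le(1+o(1))\sqrt{K/2}$. The right one, with $v=\lceil\sqrt{2K}\rceil$, gives the reverse bound. Hence $\rho_K\sim\sqrt{K/2}$.

**Algorithm-D.** The input is a plan $\bar z$.

**Step 1.** Compute $T_s=T_s(\bar z)$ for $s=1,\dots,K$.

**Step 2.** If $m\le n$, add to $\mathcal P$ the partial sum constraints
$$\sum_{j:\,t_{ij}>\tau}z_{ij}\le\Big\lceil\sum_{j:\,t_{ij}>\tau}\bar z_{ij}\Big\rceil$$
for every source $i$ and every $\tau\ge0$. Only $\tau=0$ and the link times need to be considered. If $m>n$, add the corresponding constraints for the destinations. Call the resulting polytope $\mathcal Q$.

**Step 3.** For each $s$, find a vertex $z^s$ of $\mathcal Q$ that minimizes $N_z(T_s)$.

**Step 4.** Return the plan $z^s$ with the least value $c(z^s)$.

**Theorem 4.2.** *Algorithm-D runs in polynomial time and returns an integral plan $z$ with*
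$$c(z)\le\min\{\rho_K,\ 1+2\sqrt\mu\}\,c(\bar z).$$
*In particular, $\mathrm{OPT}_{\mathbb Z}\le\min\{\rho_K,1+2\sqrt\mu\}\,\mathrm{OPT}_{\mathbb R}$.*

*Proof.* The constrained sets of links form two laminar families. One consists of the single links, the rows and the whole set, and the other consists of the columns. The partial sums join the family of their row or column. By (R1), every $z^s$ is integral.

Since $\bar z\in\mathcal Q$, the plan $z^s$ satisfies
$$N_{z^s}(T_1)=0,\qquad N_{z^s}(T_s)\le C_{s-1},\qquad N_{z^s}(\tau)\le N_{\bar z}(\tau)+\mu\quad(\tau\ge0). \tag{3}$$
The first two relations give
$$c(z^s)\le(s-1)T_1+(K-s+1)T_s. \tag{4}$$
If $T_1=0$, there is nothing more to prove. Otherwise write $c(z)=VT_1$. By (4) with $s=1$, we have $V\le K$. If $V\le1$, then $c(z)\le c(\bar z)$.

If $V>1$, apply (4) with $s=i+1$ to obtain
$$T_{i+1}\ge T_1\,\frac{\max\{V-i,0\}}{K-i}\qquad(1\le i\le K-1).$$
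Summing gives $c(\bar z)\ge T_1\sigma_K(V)$. Hence $c(z)\le\rho_Kc(\bar z)$.

For the second bound, note that $\mu$ additional units need at most $\mu$ additional stages. By (3), $\varphi(N_{z^s}(\tau))$ is at most $\varphi(N_{\bar z}(\tau))+\mu$ for $\tau<T_s$. It is at most $s-1$ for $T_s\le\tau<T_1$, and zero afterwards. Since $sT_s\le c(\bar z)$, equation (2) gives
$$c(z^s)\le c(\bar z)+\mu T_s+(s-1)T_1\le(s+\mu/s)\,c(\bar z).$$
Take $s=\lceil\sqrt\mu\rceil$ if this is at most $K$. Otherwise $K<\sqrt\mu$, and $c(z^1)\le Kc(\bar z)$ suffices. □

**Corollary 4.3.** *An integral plan of value at most $\rho_K\mathrm{OPT}_{\mathbb R}$ can be found by at most $(mn+1)^2$ minimum cost flow computations.*

*Proof.* Let $\theta$ and $\tau$ range over $0$ and the link times. For each pair, find an integral plan that minimizes $N_z(\tau)$ using only links of time at most $\theta$, if one exists. Keep the best plan found.

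The pairs include $(T_1,T_s)$ for an optimal fractional plan and every $s$. The corresponding plans satisfy (4), which is all that the proof of the bound $\rho_K$ used. □

### 4.3. Instances that attain the bounds

In all constructions below, links that are not mentioned have capacity zero. We use three components.

A *forced link* is an isolated link whose supply, requirement and capacity are equal.

A *chain* from a source $x$ to a destination $y$ has new sources $o_1,\dots,o_k$ and new destinations $d_1,\dots,d_k$, where $k\ge1$. Its *active* links are $(x,d_1),(o_1,d_2),\dots,(o_k,y)$, and its *idle* links are the $(o_i,d_i)$. All its supplies, requirements and capacities are $1$. Because $F=\sum a_i=\sum b_j$, every plan puts a common amount $\lambda$ on the active links and $1-\lambda$ on the idle ones.

A *selector* consists of $q$ chains with the same $k$ and the same ends. Its amounts $\lambda$ add up to $1$, so it carries $qk+1$ units in all. An integral plan activates exactly one of its chains.

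**Theorem 4.4.** *For every $K$ there is an instance with unit supplies and requirements, and capacities in $\{0,1\}$, for which $\mathrm{OPT}_{\mathbb Z}=\rho_K\mathrm{OPT}_{\mathbb R}>0$.*

*Proof.* For $K\le2$ we have $\rho_K=1$, and any instance with positive times will do. Let $K\ge3$. Then $\rho_K=v/\sigma_K(v)$ for some integer $v$ with $2\le v\le K-1$, since $v=1$ and $v=K$ give the ratio $1$, while $v=2$ gives more.

Set $F_K=1$ and $F_{j-1}=vD_j$ for $j=K,K-1,\dots,3$, where $D_j=F_j+\dots+F_K$. Take one selector with $v$ chains, numbered $j=2,\dots,v+1$, each having $k+1=vD_2$ active links. In chain $j$, give $vD_j$ of the active links the time
$$\theta_j=\frac{v-j+1}{K-j+1}<1.$$
Give all other links time $1$.

The total flow is $F=vk+1>vD_2$. Put $F_1=F-D_2$. Then $F_1\ge D_2\ge F_2$, so the flows are non-increasing. Moreover,
$$D_j\le vD_j<D_{j-1}\qquad(2\le j\le v+1). \tag{5}$$

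An integral plan that activates chain $j$ has $vD_j$ units of time $\theta_j$, and all its other units have time $1$. By (5), its first $j-1$ stages have time $1$ and the others have time $\theta_j$. Its value is
$$j-1+(K-j+1)\theta_j=v.$$
Hence $\mathrm{OPT}_{\mathbb Z}=v$.

The plan with $\lambda=1/v$ on every chain sends $D_j$ units at time $\theta_j$, for each $j$. It therefore has $T_j\le\theta_j$ for $2\le j\le v+1$, and $\theta_{v+1}=0$. Its value is at most $1+\theta_2+\dots+\theta_v=\sigma_K(v)$. Theorem 4.2 gives the reverse inequality for the ratio. □

**Theorem 4.5.** *(a) The worst ratio $\mathrm{OPT}_{\mathbb Z}/\mathrm{OPT}_{\mathbb R}$ over instances with given $K,m,n$ is $\Theta(\sqrt{\min\{K,m,n\}})$.*

*(b) For $K\ge3$ equal stage flows, the worst ratio lies between $2-2/K$ and $2$.*

*Proof.* Both lower bounds use a single even cycle with unit data. Its plans are the convex combinations of its two perfect matchings $A$ and $B$.

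(a) Theorem 4.2 gives the upper bound. For the lower bound we may assume $\min\{K,m,n\}\ge5$. Let $f$ be the largest integer with $4f^2+1\le\min\{K,m,n\}$.

Let $A$ have $4f^2$ links of time $1$. Let $B$ have $2f^2$ links of time $f$ and $2f^2$ links of time $0$. Take one stage of flow $f^2$, then $2f$ stages of flow $f$, then $f^2$ stages of flow $1$. To reach the given sizes, add $K-(f+1)^2$ stages of flow $1$, a forced link of time $0$ carrying that amount, and nodes with zero data.

Then $c(A)=(f+1)^2$ and $c(B)=f(f+1)$, whereas the midpoint has value $3f$. The ratio exceeds $f/3$.

(b) Let $f$ be the common flow, so that $\psi(N)=N/f$. Let $\bar z$ be an optimal fractional plan. Choose an integral plan $z$ that minimizes $\sum t_{ij}z_{ij}$ on the links of time at most $T_1(\bar z)$. Using $\psi\le\varphi\le\psi+1$ in (2),
$$c(z)\le T_1(\bar z)+\frac1f\sum t_{ij}z_{ij}\le T_1(\bar z)+\frac1f\sum t_{ij}\bar z_{ij}\le2c(\bar z).$$

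For the lower bound, take $f=K$, $\theta=1/(K-1)$, and matchings of $K^2$ links. Let $A$ have one link of time $1$ and the rest of time $\theta$. Let $B$ have $K+1$ links of time $1$ and the rest of time $0$. Both have value $2$.

The plan with weight $1/K$ on $A$ has $N(\theta)=K$ and $N(0)=2K-1/K$. Its value is at most $1+\theta=K/(K-1)$. □

### 4.4. Restricted versions of the problem

The proof of the bound $\rho_K$ enforces one condition $N_z(T_s)\le C_{s-1}$ at a time. Better guarantees are obtained by enforcing several together.

**Lemma 4.6** (cf. [12])**.** *Let $w^1,\dots,w^h\in\{0,\dots,W\}^{m\times n}$, where $W\ge1$, and let $\beta\in\mathbb Z^h$. Consider the task of finding an integral plan with $w^l\cdot z\le\beta_l$ for all $l$, or deciding that there is none. It reduces deterministically to BEM, in time $(2hWmn)^{O(h^2)}$ times a polynomial in the input length.*

Lower bounds on $w\cdot z$ are covered too: replace each $w_{ij}$ by $W-w_{ij}$ and use the fact that the total flow is $F$.

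*Proof.* Find a fractional solution $\bar z$ by linear programming. If there is none, stop. By (R1), we can find an integral plan $z^0$ that differs from $\bar z$ by less than $1$ on every link. Put $H=Wmn$ and $R=(2hH+1)^h$. Then
$$\gamma_l:=\beta_l-w^l\cdot z^0\ge-H.$$

*Proximity.* Suppose that an integral solution exists, and let $z$ be one nearest to $z^0$ in the $\ell_1$ norm. Regard plans as flows from a super-source to a super-sink. Flow decomposition gives $z-z^0=g_1+\dots+g_p$, where each $g_i\in\{0,\pm1\}^{m\times n}$ is a non-zero cycle that agrees in sign with $z-z^0$. Adding any subfamily of these cycles to $z^0$ gives a plan. We show that $p<R$.

Let $e_i=(w^l\cdot g_i)_l$ and $\Delta=\sum_i e_i$. Then $\|e_i\|_\infty\le H$ and $\Delta\le\gamma$. Let $\hat\Delta_l$ be the point of $[-H,0]$ nearest to $\Delta_l$. Since $\hat\Delta_l\le\max\{\Delta_l,-H\}$, we also have $\hat\Delta\le\gamma$.

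Append to the $e_i$ signed unit vectors, all of one sign in each coordinate, that bring the sum to $\hat\Delta$. Then append $-\hat\Delta$. By (R2), the family can be ordered so that its partial sums lie among the $R$ integer points of $[-hH,hH]^h$.

If $p\ge R$, the family has more than $R$ members. Two of its proper initial segments, possibly including the empty one, then have the same sum. So the family splits into two non-empty parts of sum zero. Take the part without $-\hat\Delta$. It contains some $e_i$, because the unit vectors cannot cancel each other.

Remove the corresponding cycles from $z$. The new value of each $\Delta_l$ lies between the old value and $\hat\Delta_l$, so it is at most $\gamma_l$. This gives a solution nearer to $z^0$, a contradiction. Hence $p<R$ and $\|z-z^0\|_\infty\le R$.

*Reduction to a matching problem.* Restrict $z$ to this box and subtract the lower bounds. The capacities are now at most $2R$. After truncating each supply to its row capacity and each negative requirement to zero, all data of the polytope are $O(mnR)$. Balance the problem with a dummy source and a dummy destination, as in problem $\bar P_1$ of [11, Sect. 2]. Omit the link between the two dummies, and give the dummy links weight zero.

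Replace each source and destination by as many copies as its supply or requirement. For each unit of capacity of a link $(i,j)$, add an edge $xy$, join $x$ to the copies of $i$, and join $y$ to the copies of $j$. This graph is bipartite. Its perfect matchings yield exactly the integral plans, a unit being shipped when its edge $xy$ is unused.

Let $B=2RH+1$. Give the edges from copies of $i$ to $x$ the weight $\sum_lw^l_{ij}B^{l-1}$, and all other edges weight zero. The base-$B$ digits of the weight of a perfect matching are the $h$ weighted sums of the shifted plan. It thus suffices to try at most $B^h$ exact target weights.

Finally, replace an edge of weight $\omega$ by a path of $2\omega+1$ edges, and colour $\omega$ of its odd-numbered edges red. Each trial becomes an instance of BEM of size $(2hH)^{O(h^2)}$. A matching is recovered from the decision problem by deleting edges one at a time. □

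### 4.5. Approximation algorithms

Below, $z^*$ is an optimal plan for the version under discussion, $T_s^*=T_s(z^*)$ and $N^*=N_{z^*}$. To *guess* a quantity means to try all its possible values and keep the best plan found. Each $T_s^*$ has at most $mn+1$ possible values.

**Theorem 4.7.** *The integral problem has randomized algorithms with the following guarantees:*

*(a) an optimal solution in time $\Lambda^{O(K^2)}$;*

*(b) ratio $K^\alpha$ in polynomial time, for every fixed $\alpha>0$;*

*(c) ratio $1+\varepsilon$ in time $\Lambda^{O(\varepsilon^{-2}\log^2(2K))}$, for $0<\varepsilon\le1$.*

*If BEM is in P, they can be made deterministic.*

*Proof.* Given a set $S$ of stage indices, guess $T_s^*$ for $s\in S$. By Lemma 4.6 and (R3), find an integral plan with
$$N_z(T^*_s)\le C_{s-1}\qquad(s\in S). \tag{6}$$
For the correct guess such a plan exists, namely $z^*$. The total time is $\Lambda^{O(|S|^2)}$. The choice $S=\{1,\dots,K\}$ proves (a).

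Now let $K\ge2$ and $\gamma>1$. Put $s_1=1$ and $s_{l+1}=\lfloor\gamma s_l\rfloor+1$, and let $S$ consist of those $s_l$ that are at most $K$. Then $|S|\le1+\log_\gamma K$.

Fix $\tau$ and put $q=\varphi(N^*(\tau))$. If $q=0$, then $N_z(\tau)=0$ by (6) with $s=1$. Otherwise choose $l$ with $s_l\le q<s_{l+1}$. We claim that $\varphi(N_z(\tau))\le s_{l+1}-1$. This is trivial if $s_{l+1}>K$. In the other case it follows from (6), because $T^*_{s_{l+1}}\le\tau$.

Hence $\varphi(N_z(\tau))\le\gamma q$, and (2) gives $c(z)\le\gamma\,\mathrm{OPT}_{\mathbb Z}$. For (b) take $\gamma=K^\alpha$, assuming without loss that $\alpha$ is rational. For (c) take $\gamma=1+\varepsilon$. □

The next two schemes treat the $r$ slowest stages individually. Below the time of the $r$th stage they replace $\varphi$ by $\psi$. This costs little, since $T_r^*\le c(z^*)/r$.

**Theorem 4.8.** *If the stage flows take at most $d$ distinct values, the integral problem has a randomized algorithm with ratio $1+\varepsilon$ and running time $\Lambda^{O((d+1/\varepsilon)^2)}$. It can be made deterministic if BEM is in P.*

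*Proof.* Let $r=\lceil3/\varepsilon\rceil$. If $r\ge K$, use Theorem 4.7(a). Otherwise guess $T_1^*,\dots,T_r^*$, impose (6) for $s\le r$, and put $\theta=T_r^*$.

For $\tau\ge\theta$, the number $q=\varphi(N^*(\tau))$ is less than $r$, and $T^*_{q+1}\le\tau$. Hence
$$\varphi(N_z(\tau))\le\varphi(N^*(\tau))\qquad(\tau\ge\theta). \tag{7}$$

The function $\psi$ has at most $d$ linear pieces, and $N^*$ is non-increasing. So $[0,\theta)$ splits into at most $d$ intervals, on each of which $N^*$ stays within one piece. The endpoints are $0$ or link times, and we guess them.

Consider one such interval $[\alpha,\beta)$. Let $[C',C'']$ be its piece, and let $\ell$ be the affine function that equals $\psi$ on that piece. Define
$$M(z)=\frac1K\sum_{k=0}^{K-1}\ell\Big(N_z\big(\alpha+k(\beta-\alpha)/K\big)\Big).$$
Guess $\lceil M(z^*)\rceil\in\{0,\dots,K\}$, and impose
$$N_z(\alpha)\le C'',\qquad\sum_{t_{ij}\ge\beta}z_{ij}\ge C',\qquad M(z)\le\lceil M(z^*)\rceil.$$
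All three conditions hold for $z^*$. Each can be written with integer weights between $0$ and $K$.

The first two conditions ensure that $\psi(N_z)=\ell(N_z)$ on $[\alpha,\beta)$. Therefore $(\beta-\alpha)M(z)$ is a left Riemann sum, with $K$ equal steps, of a non-increasing function with values in $[0,K]$. Such a sum exceeds the integral by an amount between $0$ and $\beta-\alpha$. The same holds for $z^*$, so
$$\int_\alpha^\beta\psi(N_z)\le(\beta-\alpha)\big(M(z^*)+1\big)\le\int_\alpha^\beta\psi(N^*)+2(\beta-\alpha).$$
Sum over the intervals, and use $\psi\le\varphi\le\psi+1$ and (7). This gives
$$c(z)\le\mathrm{OPT}_{\mathbb Z}+3\theta\le(1+\varepsilon)\mathrm{OPT}_{\mathbb Z}.$$
There are $\Lambda^{O(r+d)}$ guesses, and each needs Lemma 4.6 with $h\le r+3d$ and $W=K$. □

**Theorem 4.9.** *For arbitrary stage flows and $0<\varepsilon\le1$, the fractional problem has a deterministic algorithm with ratio $1+\varepsilon$ and running time $2^{O(1/\varepsilon)}\Lambda^{O(1)}$.*

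*Proof.* One flow computation detects the case $\mathrm{OPT}_{\mathbb R}=0$, so assume that the optimum is positive. Since $T_1^*\le\mathrm{OPT}_{\mathbb R}\le KT_1^*$, we can guess a number $U$ with $\mathrm{OPT}_{\mathbb R}\le U\le2\mathrm{OPT}_{\mathbb R}$. It suffices to try the link times multiplied by $2^i$, for $0\le i\le\lceil\log_2K\rceil$.

Put $r=\lceil5/\varepsilon\rceil$ and $\eta=U/r^2$. Guess $\hat T_s=\eta\lceil T_s^*/\eta\rceil$ for $s\le r$. The integers $\hat T_s/\eta$ are non-increasing and have sum at most $r^2+r$. An integer $x$ has at most $e^{\pi\sqrt{2x/3}}$ partitions, so there are $2^{O(r)}$ guesses.

Put $\theta=\hat T_r$, and solve
$$\min\Big\{\int_0^\theta\psi(N_z(\tau))\,d\tau\ \Big|\ z\in\mathcal P,\ \ N_z(\hat T_s)\le C_{s-1}\ \ (s\le r)\Big\}.$$
This is a linear program of polynomial size, because $\psi$ is a maximum of $K$ affine functions and $N_z$ is constant between link times. The plan $z^*$ is feasible for it. An optimal solution $z$ therefore satisfies
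$$\int_0^\theta\varphi(N_z)\le\int_0^\theta\varphi(N^*)+\theta.$$

For $\tau\ge\theta$, the constraints give $\varphi(N_z(\tau))\le|\{s\le r\mid\hat T_s>\tau\}|$. Since $\hat T_s\le T_s^*+\eta$, it follows that
$$\int_\theta^\infty\varphi(N_z)\le\int_\theta^\infty\varphi(N^*)+r\eta.$$
Adding the two bounds and using $\theta\le\mathrm{OPT}_{\mathbb R}/r+\eta$, we obtain
$$c(z)\le\mathrm{OPT}_{\mathbb R}+\theta+r\eta\le(1+5/r)\,\mathrm{OPT}_{\mathbb R}.\qquad\square$$

## 5. Numerical examples

**Example 1.** Apply Algorithm-D to Table 1, starting from the plan with $\lambda=1/2$.

Step 1 gives $(T_1,T_2,T_3)=(2,1,0)$. The constraints of Step 2 exclude no plan. Here $N_z(1)=1+2\lambda$ and $N_z(0)=5-2\lambda$. So Step 3 chooses $\lambda=0$ for $s=2$, and $\lambda=1$ for $s=3$. Both plans have value $4=3\rho_3$.

**Example 2.** For $K=5$, the maximum defining $\rho_K$ is attained at $v=3$. The construction of Theorem 4.4 has $574$ sources and stage flows $(510,48,12,3,1)$. Table 2 lists its plans, with all times multiplied by $6$.

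**Table 2.** An instance with ratio $\rho_5=18/11$.

| Plan | Units faster than 6 | Stage times | Total |
|---|---|---|---|
| Chain 2 | 192 of time 3 | 6, 3, 3, 3, 3 | 18 |
| Chain 3 | 48 of time 2 | 6, 6, 2, 2, 2 | 18 |
| Chain 4 | 12 of time 0 | 6, 6, 6, 0, 0 | 18 |
| One third of each | 64 of time 3, 16 of time 2, 4 of time 0 | 6, 3, 2, 0, 0 | 11 |

## 6. Computational complexity

The first theorem strengthens the Exact Matching hardness of [15] to a statement about approximation.

**Theorem 6.1.** *(a) Fix $0<\alpha<1/2$. The integral problem has a deterministic polynomial algorithm with ratio $K^\alpha$ if and only if BEM is in P.*

*(b) For three equal stage flows, it has a deterministic polynomial algorithm with ratio less than $\rho_3=4/3$ if and only if BEM is in P.*

*Both statements remain true for instances with at most three link times.*

*Proof.* The "if" parts follow from Theorem 4.7.

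For the converses, take an instance of BEM with $\nu$ vertices on each side, edge set $E$ and target $k$. We may assume that a perfect matching exists and that $0<k<\nu$, since the other cases are ordinary matching problems.

Let $Q\ge1$ and $f\ge2$ be integers. Regard the two sides as unit sources and unit destinations. Replace each edge by a chain with $2Q$ active links. For a red edge, $Q$ of these links have time $f$ and the others have time $0$. For a blue edge, all have time $1$. Idle links have time $0$.

Integral plans correspond to perfect matchings. The total flow $\nu+(2Q-1)|E|$ lies between $2Q\nu$ and $2Q|E|$. A matching with $r$ red edges gives
$$N(1)=rQ,\qquad N(0)=(2\nu-r)Q. \tag{8}$$

(a) Put $Q=f^2$. Take one stage of flow $kQ$ and $2(\nu-k)f$ stages of flow $f$. Together they carry $(2\nu-k)Q$ units. Put all remaining units in stages of flow $1$. Then $K\le2|E|f^2$. By (8), there are three cases.

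- If $r=k$, the value is $f+2(\nu-k)f\le2\nu f$.
- If $r>k$, at least $f^2$ units of time $f$ do not fit into the first stage. They need at least $f$ further stages, so the value is at least $f^2$.
- If $r<k$, at least $f^2$ stages of flow $1$ have time at least $1$. Again the value is at least $f^2$.

Choose a polynomially bounded $f$ with $f^{1-2\alpha}>2\nu\sqrt{2|E|}$. Then $K^\alpha\cdot2\nu f<f^2$. An algorithm with ratio $K^\alpha$ therefore returns a value below $f^2$ exactly when the answer to BEM is yes.

(b) Put $Q=1$, $f=2$ and $g=2|E|$. Add three forced links, carrying $g-k$ units of time $2$, $g-2(\nu-k)$ units of time $1$, and $g+\nu-k-|E|$ units of time $0$. The total flow is $3g$, and we take three stages of flow $g$. Now
$$N(1)=g+r-k,\qquad N(0)=2g+k-r.$$
The value is $3$ if $r=k$, and at least $4$ otherwise. □

It remains to show that the forms of the two polynomial schemes cannot be improved. The next lemma expresses violated budgets as additional stages.

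**Lemma 6.2.** *Let $\mathcal M_1,\dots,\mathcal M_p$ be non-empty subsets of $\{0,\dots,L\}^h$, where $L\ge1$, and let $\beta\in\{0,\dots,pL\}^h$. In time polynomial in $h$, $L$ and $\sum_i|\mathcal M_i|$, one can construct an instance with $h+1$ equal stage flows and polynomially bounded data that has the following properties.*

*Its plans correspond to choices of a convex combination $y^i$ of the members of each $\mathcal M_i$. Its integral plans correspond to choices $y^i\in\mathcal M_i$. The value of a plan is*
$$c(z)=\frac{h(h+1)}2+\Big|\Big\{l\ \Big|\ \sum_iy^i_l>\beta_l\Big\}\Big|.$$

*Proof.* Take a selector for each $\mathcal M_i$, with one chain for each $y\in\mathcal M_i$. The chain has $(h+1)L$ active links with times in $\{0,\dots,h\}$. For $l=1,\dots,h$, exactly $y_l+(l-1)L$ of them have time greater than $h-l$. This is possible because these numbers are non-decreasing in $l$. Idle links have time $0$.

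Let $U$ be the total flow through the selectors, so that $U\ge2pL$. Add forced links with times in $\{0,\dots,h\}$, carrying $hU$ units in all. For each $l$, let exactly $lU-\beta_l-(l-1)pL$ of these units have time greater than $h-l$. These numbers are non-negative, non-decreasing and at most $hU$, so this is possible too.

Take $h+1$ stages of flow $U$. Then
$$N_z(h-l)=lU+\sum_iy^i_l-\beta_l,\qquad\Big|\sum_iy^i_l-\beta_l\Big|\le pL<U.$$
Hence $\varphi(N_z(h-l))$ equals $l+1$ if budget $l$ is violated, and $l$ otherwise. Now apply (2). □

**Theorem 6.3.** *The following hold even for equal stage flows.*

*(a) The fractional problem is strongly NP-hard. It has no fully polynomial approximation scheme unless P = NP.*

*(b) The integral problem is W[1]-hard with parameter $K$. It has no efficient approximation scheme unless FPT = W[1]. A randomized efficient scheme would give randomized fixed-parameter algorithms for all of W[1].*

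*Proof.* (a) Given a graph on $h$ vertices, take $L=1$ and $\beta=0$. For each edge, take the set consisting of the unit vectors of its two ends. In every plan, the violated coordinates form a vertex cover. Conversely, every vertex cover contains the violated set of some plan.

So $\mathrm{OPT}_{\mathbb R}-h(h+1)/2$ is the vertex cover number, which is NP-hard to compute [9]. All values are polynomially bounded integers, which excludes a fully polynomial scheme.

(b) We reduce from Multicoloured Clique, which is W[1]-hard in the number $\kappa$ of colours [5]. Number the vertices of each colour within $\{1,\dots,L\}$. We may assume that every two colours are joined by an edge.

Use two coordinates for each ordered pair $(a,b)$ of distinct colours, so that $h=2\kappa(\kappa-1)$. Set every budget equal to $L$. There is one set $\mathcal M_i$ for each colour and one for each unordered pair of colours.

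- A vertex $x$ of colour $a$ has entries $(x,L-x)$ at every pair $(a,b)$.
- An edge from $x$ of colour $a$ to $x'$ of colour $b$ has entries $(L-x,x)$ at $(a,b)$ and $(L-x',x')$ at $(b,a)$.

All other entries are zero. The budgets hold exactly when every chosen edge joins the chosen vertices of its two colours.

Thus $\mathrm{OPT}_{\mathbb Z}=h(h+1)/2$ if a multicoloured clique exists, and it is larger by at least $1$ otherwise. Here $K=h+1$, and the ratio $1+1/(h(h+1))$ separates the two cases. Both depend on $\kappa$ only. □

## 7. Concluding remarks

1. With pooled requirements, integrality can be dropped without loss for two stages, and in general for no larger number. The exact worst-case price is $\rho_K\sim\sqrt{K/2}$. It is at most $2$ when the stage flows are equal.

2. Unless BEM is in P, the exponent $1/2$ achieved by Corollary 4.3 is the best possible for deterministic polynomial algorithms. If the claim of [2] is correct, all algorithms of Section 4 become deterministic, and every positive exponent is achievable.

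3. Theorem 4.7(a) supplies the converse of the reduction in [15, Prop. 3(b)]. For every fixed $K\ge3$, the integral problem is therefore polynomially equivalent to BEM.

4. Two questions remain open. For integral shipments with arbitrary stage flows, we have a quasi-polynomial scheme but no polynomial algorithm with a constant ratio. For $K\ge4$ equal flows, Theorems 4.2 and 4.5 give the exact price only when $K=4$, where it is $3/2$.
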